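# Possibilistic μ-Calculus Model Checking by Minimum, Maximum and Complement: Matching Quasi-Polynomial Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ma evaluate generalized possibilistic CTL by a polynomial number of the operations min, max and 1−x, applied in an order that can be fixed in advance. We determine the cost of such branch-free programs when fixpoints may be nested freely. For structures and formulae of size at most N, the worst-case length of a shortest program is $N^{\Theta(\log N/\log\log N)}$. The lower bound holds even when an additive error below 1/4 is allowed. It does not apply to algorithms that use comparisons or arithmetic, and the upper bound is non-uniform. Both bounds follow from a theorem on parity games: the worst-case monotone circuit size of games with n positions is $n^{\Theta(\log n/\log\log n)}$. This is superpolynomial, yet smaller than the size of universal trees.

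**Keywords:** Model checking; possibility theory; μ-calculus; parity game; monotone circuit.

## 1. Introduction

A model checker takes a transition system and a temporal specification and decides whether the system meets the specification. When the system is only partly known, its transitions and labels carry degrees, and the answer is a degree as well. Multi-valued model checking [2, 3] takes these degrees from a lattice. Possibilistic model checking takes them from [0,1].

Li and Ma [1] introduced generalized possibilistic Kripke structures and the logic GPoCTL. They evaluate *next* and *until* by fuzzy matrix products, and *always* by a fixpoint iteration of bounded length. Once that iteration is unrolled, their algorithm never inspects a degree. It is a fixed, polynomially long sequence of minima, maxima and complements, which serves for every assignment of degrees.

GPoCTL cannot express general fairness or control requirements, which call for alternating least and greatest fixpoints. We therefore ask whether the method of [1] remains polynomial for the full fixpoint language, called GPoμ below, and what it costs if it does not.

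**Main theorem.** *There are constants $c,c'>0$ such that the following hold for all large $N$.*

1. *For every state set $S$ and closed GPoμ formula $\Phi$ with $|S|,|\Phi|\le N$, some branch-free program over min, max and $1-x$ computes $\|\Phi\|$ from the transition and label degrees in at most $N^{c'\log N/\log\log N}$ operations.*
2. *For some such $S$ and $\Phi$ and some state $s$, every such program that computes $\|\Phi\|(s)$ with error below $1/4$ has at least $N^{c\log N/\log\log N}$ operations.*

The underlying problem is the monotone circuit complexity of parity games. These games can be solved in quasi-polynomial time [7], and unrolling the algorithm of Jurdziński and Lazić [8] gives monotone circuits of size $n^{O(\log n)}$. Czerwiński et al. [9] proved an $n^{\Omega(\log n)}$ lower bound for the universal trees and separating automata behind these algorithms. Our upper bound shows that monotone circuits pass this barrier. Our lower bound covers all monotone circuits, for which we know of no earlier superpolynomial bound on parity games.

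The recent preprint [10] evaluates nested fixpoints with polynomially many black-box queries and reports that explicit μ-calculus model checking is in P. We do not use these results. Our lower bound shows that no polynomial algorithm can take the form used in [1]. For shortest paths, the cost of fixing the order of operations was studied by Eppstein [20], in the narrower model of edge relaxations.

Several of our tools are known:

- circuits are built from rectangles as in [13, 14];
- the two players' certificates are set against each other, as in proof complexity [19];
- complements are removed as in [18];
- Section 5.2 combines the approximation method [11, 12] with the index gadget of lifting theorems [15–17];
- the deletion of sparse sets in Section 5.3 follows [16].

The new ingredients are the encoding of Section 4, and the games and adversary of Section 5.

Section 2 fixes the structures and the model of computation. Section 3 defines GPoμ and relates it to games. Sections 4 and 5 prove the upper and lower bounds. Section 6 gives an example, and Section 7 concludes.

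## 2. Preliminaries

We write $\wedge$ and $\vee$ for min and max, and $[n]=\{1,\dots,n\}$. Logarithms are binary.

### 2.1. Generalized possibilistic Kripke structures

**Definition 2.1** ([1]). A finite *generalized possibilistic Kripke structure* (GPKS) is a tuple $M=(S,P,I,AP,L)$. Here $S$ and $AP$ are finite sets of states and atomic propositions, $P:S\times S\to[0,1]$, $I:S\to[0,1]$ and $L:S\times AP\to[0,1]$.

The initial distribution $I$ plays no role below. Let $r_P(s)$ be the largest value of $\bigwedge_iP(s_i,s_{i+1})$ over infinite sequences with $s_0=s$. The vector $r_P$ is the greatest fixpoint of $Z\mapsto P\circ Z$, where $\circ$ is the max–min product.

### 2.2. Fuzzy programs

**Definition 2.2.** A *fuzzy program* is a sequence of *lines*, some of which are designated as outputs. Each line is an input, a constant in $[0,1]$, or an operation $g'\wedge g''$, $g'\vee g''$ or $1-g'$ on earlier lines. Its *size* is the number of operations. A *monotone circuit* is a fuzzy program without complements whose constants are 0 and 1.

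**Lemma 1** (cf. [18]). *Let $f$ be a Boolean function with $f(0,\dots,0)=0$. Suppose that, for every Boolean vector $\xi$, a fuzzy program on input $\xi/2$ returns less than $1/4$ if $f(\xi)=0$ and more than $1/4$ if $f(\xi)=1$. Then $f$ has a monotone circuit of no greater size.*

*Proof.* Round $[0,\frac14)$ to 0, $[\frac14,\frac34]$ to $\frac12$, and $(\frac34,1]$ to 1. Rounding commutes with the three operations, so we may assume that all values lie in $\{0,\frac12,1\}$.

Let $g_0$ be the value of line $g$ at $\xi=0$. By induction, $g$ takes only the values $g_0$ and $\frac12$. Let $\hat g(\xi)=1$ when $g$ has value $\frac12$, and $\hat g(\xi)=0$ otherwise. Complement leaves $\hat g$ unchanged. For $g=g'\wedge g''$ there are three cases up to symmetry:

- if $g'_0=g''_0=0$, then $\hat g=\hat g'\wedge\hat g''$;
- if $g'_0=0<g''_0$, then $\hat g=\hat g'$;
- if $g'_0,g''_0>0$, then $\hat g=\hat g'\vee\hat g''$.

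Maxima are dual. At the output, $g_0=0$ and $\hat g=f$. ∎

### 2.3. Parity games

A *parity game* $G$ is a finite directed graph on a set $V$ of positions, with an initial position $v_0$. Positions without successors are *terminals*. Every other position $u$ has a priority $\mathrm{pr}(u)\in[d]$ and belongs to one of two players, Even and Odd, who chooses the successor there.

An input $\xi$ makes each terminal true or false. Even wins a finite play if it ends at a true terminal. She wins an infinite play if the largest priority occurring infinitely often is even. Let $f_G(\xi)=1$ if Even has a winning strategy from $v_0$, and $f_G(\xi)=0$ otherwise. The function $f_G$ is monotone.

Order $\mathbb Z^d$ lexicographically, with coordinate $d$ most significant. Write $\ge_p$ for the comparison restricted to coordinates $d,\dots,p$.

**Definition 2.3.** An *Even certificate* consists of an input $\xi$, a set $U\ni v_0$ of positions, a choice of successor at each Even position, and a map $x:V\to\mathbb N^d$ that vanishes on even coordinates, such that:

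1. every terminal in $U$ is true;
2. if $u\in U$, and $v$ is the chosen successor of an Even position $u$ or any successor of an Odd position $u$, then $v\in U$ and $x(u)\ge_{\mathrm{pr}(u)}x(v)$, strictly when $\mathrm{pr}(u)$ is odd.

*Odd certificates* are defined dually, with a map $y$ that vanishes on odd coordinates.

We use the progress measure theorem [4, 6]: an input $\xi$ has an Even certificate if $f_G(\xi)=1$, and an Odd certificate if $f_G(\xi)=0$.

## 3. Generalized possibilistic μ-calculus

**Definition 3.1** (Syntax of GPoμ). Formulae are given by
$$\Phi::=true\mid a\mid Z\mid\neg\Phi\mid\Phi\wedge\Phi\mid Po(\bigcirc\Phi)\mid\mu Z.\Phi\mid\nu Z.\Phi ,$$
where $a\in AP$, and each bound variable occurs under an even number of negations within its binder. Disjunction is defined as usual, and $Ne(\bigcirc\Phi)=\neg Po(\bigcirc\neg\Phi)$.

**Definition 3.2** (Semantics of GPoμ). Given values for its free variables, a formula denotes a vector $\|\Phi\|\in[0,1]^S$. As in [1], $\|true\|=1$, $\|a\|(s)=L(s,a)$, negation is $1-x$, conjunction is min, and
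$$\|Po(\bigcirc\Phi)\|(s)=\bigvee_{t\in S}P(s,t)\wedge\|\Phi\|(t)\wedge r_P(t).$$
The binders $\mu$ and $\nu$ denote least and greatest fixpoints.

*Remark 1.* The unbounded operators of GPoCTL are definable:
$$Po(\square\Phi)=\nu Z.(\Phi\wedge Po(\bigcirc Z)),$$
$$Po(\Phi\sqcup\Psi)=\mu Z.\big((\Psi\wedge Po(\bigcirc true))\vee(\Phi\wedge Po(\bigcirc Z))\big).$$

The next two propositions carry the classical correspondence between formulae and games [4, 5] over to degrees. They use cuts, as in [3].

**Proposition 3.1.** *Let $\Phi$ be closed, $|S|,|\Phi|\le N$ and $s\in S$. There is a parity game $G$ with $N^{O(1)}$ positions and priorities, whose terminals are labeled by $0$, $1$, entries of $P$ and $L$, and complements of such entries, with the following property. Every monotone circuit for $f_G$, evaluated on these labels, returns $\|\Phi\|(s)$.*

*Proof.* Define two auxiliary modalities by
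$$\|\langle P\rangle\Psi\|(s)=\bigvee_t\big(P(s,t)\wedge\|\Psi\|(t)\big),\qquad \|[P]\Psi\|(s)=\bigwedge_t\big((1-P(s,t))\vee\|\Psi\|(t)\big).$$
Replace $Po(\bigcirc\Psi)$ by $\langle P\rangle(\Psi\wedge\nu Z.\langle P\rangle Z)$ and push negations to the atoms. The resulting formula has length $O(N)$. It is evaluated from the listed labels by minima, maxima and fixpoints.

These operations create no new values, so each fixpoint is reached by finitely many iterations from 0 or 1. Hence, for $\tau\in(0,1]$, the cut that sends $x$ to 1 if $x\ge\tau$ and to 0 otherwise commutes with the whole evaluation.

Let $G$ be the classical evaluation game of the formula at $s$, with the labels as terminals. Then $\|\Phi\|(s)\ge\tau$ if and only if $f_G$ is 1 on the cut labels. Cuts also commute with monotone circuits, so the circuit's value and $\|\Phi\|(s)$ have the same cuts. ∎

**Proposition 3.2.** *Let $G$ have $n$ positions and priorities in $[d]$, and suppose $f_G(0,\dots,0)=0$. There are a formula $\Phi_G$ of length $O(d)$ and a GPKS with $n$ states, crisp and fixed except for the degrees of one proposition, with the following property. Every fuzzy program that computes $\|\Phi_G\|(v_0)$ with error below $1/4$ is at least as large as a smallest monotone circuit for $f_G$.*

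*Proof.* Take the positions as states. Give deg 1 to the edges of $G$ and to a loop at each terminal, and degree 0 to all other transitions. Let $e_p$ and $o_p$ mark the Even and Odd positions of priority $p$. Let $win$ have degrees $\xi/2$ on the terminals and 0 elsewhere. Put
$$\Phi_G=\eta_dZ_d\cdots\eta_1Z_1.\Big(win\vee\bigvee_p\big((e_p\wedge Po(\bigcirc Z_p))\vee(o_p\wedge Ne(\bigcirc Z_p))\big)\Big),$$
where $\eta_p$ is $\nu$ for even $p$ and $\mu$ for odd $p$.

Classically this formula defines Even's winning region [4, 5]. Cuts at $\tau\le\frac12$ show that its value at $v_0$ is at least $\frac12$ if $f_G(\xi)=1$, and 0 otherwise. Apply Lemma 1. ∎

## 4. GPoμ model checking by fuzzy programs

Fix a game with at most $n$ positions and priorities in $[d]$, where $16\le d\le n$. Put $k=\lceil(\log d)^{1/3}\rceil$.

Take an Even certificate and an Odd certificate, necessarily for different inputs. If an edge $u\to v$ is covered by condition 2 of both, adding the two inequalities gives
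$$x(v)+y(v)<x(u)+y(u).\tag{1}$$
We shall replace this sum by a short word whose conditions can be tested on the two certificates separately.

For $w\in\mathbb Z^d$, let the *level* $\mathrm{lev}(w)$ be the largest index of a nonzero coordinate, with $\mathrm{lev}(0)=0$. The signed level $\mathrm{sl}(w)=\mathrm{sign}(w)\,\mathrm{lev}(w)$ is nondecreasing in $w$.

Let $Q\subset\mathbb Z^d$ be finite and nonempty. The elements of $Q$ *nearest* to $z$ are those $w$ that minimize $\mathrm{lev}(z-w)$. The *anchor* of $z$ is the greatest nearest element $w\le z$ if there is one, and the least nearest element otherwise. If $w$ is the anchor, put $\mathrm{code}_Q(z)=(w,\mathrm{sl}(z-w))$.

**Lemma 2.** *The map $\mathrm{code}_Q$ is nondecreasing for the lexicographic order on pairs.*

*Proof.* Elements of $Q$ are their own anchors. Beyond either end of $Q$, the anchor is that end. Between consecutive elements $w<w'$, the anchor is $w$ if $\mathrm{lev}(z-w)\le\mathrm{lev}(w'-z)$, and $w'$ otherwise. The first of these levels is nondecreasing in $z$ and the second is nonincreasing. Thus the anchor is nondecreasing, and so is the signed level for a fixed anchor. ∎

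Let $X$ and $Y$ be finite nonempty sets of vectors, supported on odd and on even coordinates respectively. By a fixed rule, choose $\min(k,|X|)$ *pivots* $p_1<p_2<\cdots$ in $X$ so that every run of consecutive non-pivots has at most $|X|/k$ elements. Choose pivots $q_1<q_2<\cdots$ in $Y$ in the same way. The sums $p_i+q_j$ are distinct. Let $Q$ be the set of these sums.

For $-d\le\lambda\le d$, define $X(i,\lambda)\subseteq X$ as follows.

- If $\lambda$ is odd or zero, it consists of those $x$ whose code relative to the pivots of $X$ is $(p_i,\lambda)$.
- If $\lambda$ is even and nonzero, it consists of those $x$ for which $p_i$ is the greatest (if $\lambda>0$) or the least (if $\lambda<0$) pivot $p$ with $\mathrm{lev}(x-p)<|\lambda|$.

Define $Y(j,\lambda)$ likewise, using the first clause for even $\lambda$ and the second for odd $\lambda$. These sets are empty if the named pivot does not exist.

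**Lemma 3.** *For $x\in X$ and $y\in Y$, we have $\mathrm{code}_Q(x+y)=(p_i+q_j,\lambda)$ if and only if $x\in X(i,\lambda)$ and $y\in Y(j,\lambda)$. If $\lambda=0$, both sets have at most one element. Otherwise $|X(i,\lambda)|\,|Y(j,\lambda)|\le|X||Y|/k$.*

*Proof.* The supports are disjoint, so
$$\mathrm{lev}(x+y-p-q)=\max(\mathrm{lev}(x-p),\mathrm{lev}(y-q)).$$
Let $e$ be the least value of this expression over pivots $p,q$. Each side of the claimed equivalence forces $|\lambda|=e$. The case $e=0$ is immediate.

Suppose $e$ is odd. The nearest sums are the $p+q$ with $\mathrm{lev}(x-p)=e$ and $\mathrm{lev}(y-q)<e$. Such a sum lies below $x+y$ exactly when $p<x$. If some such $p$ lies below $x$, the anchor is the greatest of these $p$ plus the greatest such $q$, and $\lambda=e$. Otherwise the anchor is the least such $p$ plus the least such $q$, and $\lambda=-e$. This proves the equivalence. The case of even $e$ is symmetric.

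For odd $\lambda$, the set $X(i,\lambda)$ lies in one run of non-pivots. For even $\lambda\ne0$, the same holds for $Y(j,\lambda)$. ∎

Each class of the code is thus a product. The order of the sums $p_i+q_j$, however, depends on both sets. Put
$$\alpha_i=\mathrm{lev}(p_{i+1}-p_i),\qquad \beta_j=\mathrm{lev}(q_{j+1}-q_j).$$
The $\alpha_i$ are odd and the $\beta_j$ are even. A sum of positive vectors has the largest of their levels. Hence the order on $Q$ is determined by the outcomes of the comparisons between the $\alpha_i$ and the $\beta_j$. Recording all these levels would be too expensive, so we record one differing bit for each comparison.

**Definition 4.1.** A *table* $\omega$ consists of numbers $k_1,k_2\le k$ and, for all $i<k_1$ and $j<k_2$, a bit position $0\le\ell_{ij}\le\log d$ and a bit $\gamma_{ij}$.

- It *fits* $X$ if $X$ has $k_1$ pivots and bit $\ell_{ij}$ of $\alpha_i$ is $\gamma_{ij}$ for all $i,j$.
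- It *fits* $Y$ if $Y$ has $k_2$ pivots and bit $\ell_{ij}$ of $\beta_j$ is $1-\gamma_{ij}$ for all $i,j$.

Its *weight* is $\sum\ell_{ij}$.

Among the tables that fit both sets, exactly one has maximal weight. It records the highest differing bit of every comparison, and we call it *exact*. The exact table determines the order of the sums $p_i+q_j$. For each table $\omega$ we can therefore fix a linear order $<_\omega$ on $[k]^2$ that gives the correct order whenever $\omega$ is exact.

A *letter* is a tuple $(\omega,i,j,\lambda)$. Order the tables by decreasing weight, breaking ties in a fixed way. Order the letters first by table, then by $<_\omega$, then by $\lambda$. The number of letters is
$$E\le k^4(2\log d+2)^{k^2}(2d+1)=d^{O(1)}.$$
A letter is *valid* for $(x,y)$ if $\omega$ fits $X$ and $Y$, $x\in X(i,\lambda)$ and $y\in Y(j,\lambda)$. Let $\kappa(x,y)$ be the least valid letter. It is the valid letter with the exact table.

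**Lemma 4.** *Let $x,x'\in X$ and $y,y'\in Y$, with $x'+y'\le x+y$. Then $\kappa(x',y')$ is at most every letter valid for $(x,y)$.*

*Proof.* Lemmas 2 and 3 give $\kappa(x',y')\le\kappa(x,y)$. ∎

The *report* of $x$ in $X$ is the list of all $\alpha_i$ and all $\mathrm{sl}(x-p_i)$. Reports in $Y$ are defined similarly. There are $d^{O(k)}$ possible reports, and the reports of $x$ and $y$ together determine $\kappa(x,y)$.

**Theorem 4.1** (Upper bound). *If $G$ has at most $n$ positions and priorities in $[d]$, where $16\le d\le n$, then $f_G$ has a monotone circuit of size $n^{O(\log d/\log\log d)}$.*

*Proof.* A *rectangle* is a product $A\times B$ of a set of Even certificates and a set of Odd certificates. A line *separates* it if the line is 1 on the inputs of $A$ and 0 on the inputs of $B$. Empty rectangles are separated by constants. If $A=\bigcup A_i$, $B=\bigcup B_j$ and $g_{ij}$ separates $A_i\times B_j$, then $\bigvee_i\bigwedge_jg_{ij}$ separates $A\times B$. We call this *splitting*.

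Put $H=\lfloor2\log n/\log k\rfloor+1$. For an Even certificate and a word $\sigma$ of at most $H$ letters, define a set $X_\sigma$ recursively. For the empty word it is $x(V)$. Appending $(\omega,i,j,\lambda)$ to $\sigma$ gives $X_\sigma(i,\lambda)$ if $X_\sigma$ is nonempty and $\omega$ fits it, and gives $\emptyset$ otherwise. Define $Y_\sigma$ similarly for Odd certificates.

Let $R(u,\sigma)$ be the rectangle of pairs in which $u$ belongs to both sets $U$, $x(u)\in X_\sigma$ and $y(u)\in Y_\sigma$. If $|\sigma|=H$, then $X_\sigma$ and $Y_\sigma$ are singletons for every pair in this rectangle, by Lemma 3 and $k^H>n^2$.

Say that $\sigma'$ *precedes* $\sigma$ if it properly extends $\sigma$, or has the smaller letter at their first difference. This is a linear order on words. We separate all $R(u,\sigma)$ by induction along it.

*Case 1: $|\sigma|<H$.* Split by the reports of $x(u)$ in $X_\sigma$ and of $y(u)$ in $Y_\sigma$. Each nonempty piece determines a letter $\kappa$ and lies in $R(u,\sigma\kappa)$, which is already separated.

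*Case 2: $|\sigma|=H$ and $u$ is a terminal.* The input $\xi_u$ separates the rectangle.

*Case 3: $|\sigma|=H$ and $u$ is not a terminal.* Split by the successor $v$ chosen in the certificate of the owner of $u$. On each piece $R'$, inequality (1) holds and $v$ belongs to both sets $U$. Put
$$R'_t=R'\cap R(v,\sigma_1\cdots\sigma_t).$$
Then $R'_0=R'$. The rectangle $R'_H$ is empty, because the singleton property would contradict (1).

For $t=H-1,\dots,0$, split $R'_t$ by the reports of $x(v)$ in $X_{\sigma_1\cdots\sigma_t}$ and of $y(v)$ in $Y_{\sigma_1\cdots\sigma_t}$. A nonempty piece determines a letter $\kappa$. The letter $\sigma_{t+1}$ is valid for $(x(u),y(u))$ in these two sets, so $\kappa\le\sigma_{t+1}$ by Lemma 4. If equality holds, the piece lies in $R'_{t+1}$. Otherwise it lies in $R(v,\sigma_1\cdots\sigma_t\kappa)$, whose word precedes $\sigma$. In both cases it is already separated.

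The rectangle of $v_0$ and the empty word contains all pairs of certificates, so its line computes $f_G$. The number of operations is at most
$$n^{O(1)}E^Hd^{O(k)}=n^{O(\log d/\log\log d)}.\qquad∎$$

Part 1 of the main theorem follows by applying Proposition 3.1 and Theorem 4.1 at each state.

## 5. A lower bound for GPoμ model checking

Throughout this section $W$ is a sufficiently large integer, and
$$h=12W,\qquad k=h^4,\qquad\Gamma=k^2.$$
Consider the complete $k$-ary tree of height $h$. Let $K$ be its number of nodes, and put $m=K^4$. Thus $k^h\le K\le k^{h+1}$. The *path* of a node runs from the root to that node, with the root omitted.

### 5.1. The games

A *move* leads from a node either down to a child or up to a proper ancestor. The *guard* of a down move is the child entered. The guard of an up move from $v$ to $p$ is the child of $p$ on the path of $v$. For $\alpha,\beta\in[K]$, a down move is *legal* for $(\alpha,\beta)$ if $\alpha\le\beta$, and an up move is legal if $\alpha>\beta$.

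Every node carries $3W+1$ *slots*. One slot $s_0$ at the root is the start slot. The *values* of a slot $s$ are:

- the slots $s'$ whose nodes are one move away from the node of $s$, called *pointers*;
- a blank $\bot$, unless $s=s_0$.

A pointer inherits the guard and the legality condition of its move. Each slot has between 2 and $\Gamma$ values. For each slot, fix a surjection from the set $[\Gamma]$ of *symbols* onto its values. A symbol *means* its image.

**Definition 5.1.** In the game $G_W$, Even first chooses $q\in[m]$. Odd then chooses a value $s'$ of $s_0$, and play reaches the position $(s_0,q,s')$.

At a position $(s,q,s')$, Even chooses $(\alpha,q')\in[K]\times[m]$. Odd then chooses $\beta\in[K]$ and a value $s''$ of $s'$. This leads to the position
$$e=(s,q,s',\alpha,q',\beta,s'').$$
It is a terminal if $s''=\bot$, or if the pointer from $s$ to $s'$ is illegal for $(\alpha,\beta)$. Otherwise its only successor is $(s',q',s'')$. In that case, if the guard of the pointer from $s$ to $s'$ has depth $i$, the priority of $e$ is
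$$2K(h-i)+2\beta\ \text{ for a down move},\qquad 2K(h-i)+2\alpha-1\ \text{ for an up move}.$$
All other priorities are 1.

The game has $K^{O(1)}$ positions and priorities.

Let $\Omega$ be the set of maps from non-root nodes to $[K]$. A *cell* is a pair $(s,q)$ of a slot and an element of $[m]$. We define two families of inputs. In both, $e$ is a terminal as above, and $u$ is the guard of the pointer from $s$ to $s'$.

- Let $a\in\Omega$, and let $\pi$ map slots to $[m]$. The input $\xi^+(a,\pi)$ makes $e$ true exactly when $a_u=\alpha$, $\pi_s=q$ and $\pi_{s'}=q'$.
- Let $b\in\Omega$, and let $y$ map cells to symbols. The input $\xi^-(b,y)$ makes $e$ false exactly when $b_u=\beta$, $y_{s,q}$ means $s'$ and $y_{s',q'}$ means $s''$.

**Proposition 5.1.** *Even wins on every input $\xi^+(a,\pi)$, and Odd wins on every input $\xi^-(b,y)$.*

*Proof.* On $\xi^+(a,\pi)$, let Even take all her choices from $a$ and $\pi$. Then every terminal reached is true. On $\xi^-(b,y)$, let Odd take all his choices from $b$ and $y$. Then every terminal reached is false.

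In an infinite play, let $i$ be the least depth at which guards occur infinitely often. Eventually no shallower guard occurs. From then on, the moves with guard of depth $i$ come in pairs: a down move into some node $u$, with $\alpha\le\beta$, and then an up move with the same guard $u$, with $\alpha'>\beta'$. Their priorities exceed those of all deeper moves. Apart from a common even offset, they are $2\beta$ and $2\alpha'-1$.

If Even follows $a$, then $\alpha'=\alpha\le\beta$, so the even priority is the larger in every pair. If Odd follows $b$, then $\beta=\beta'<\alpha'$, so the odd priority is the larger in every pair. ∎

Assume, for a contradiction, that $f_{G_W}$ has a monotone circuit with at most $K^W$ lines.

### 5.2. Reduction to few slots

The first step lets each line see only a few slots. Below, $z$ ranges over maps from slots to symbols.

**Proposition 5.2.** *There are a map $\pi$ and a set $\Omega_0\subseteq\Omega$ of density at least $\frac12$ with the following property. For each $b\in\Omega_0$, every line $g$ has a Boolean function $g^b(z)$, depending on at most $W$ slots, such that:*

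1. *$g^b=0$ for the output, and $g^b=g$ for constants;*
2. *$g^b\ge g_1^b\vee g_2^b$ if $g=g_1\vee g_2$, and $g^b\ge g_1^b\wedge g_2^b$ if $g=g_1\wedge g_2$;*
3. *if the terminal $e$ satisfies $\pi_s=q$ and $\pi_{s'}=q'$, then $e^b(z)=0$ exactly when $b_u=\beta$, $z_s$ means $s'$ and $z_{s'}$ means $s''$.*

*Proof.* Fix $b$. A *term* assigns symbols to at most $2W$ cells. There are $K^{O(W)}$ terms. Call a family of terms *closed* if:

- it contains every term that extends one of its members;
- whenever it contains $K$ extensions of a term $t$ whose sets of additional cells are pairwise disjoint, it contains $t$.

We give each line a closed family $F_g$. The constants 0 and 1 get the empty and the full family. A terminal gets the full family if $b_u\neq\beta$. Otherwise it gets the terms that contradict one of its two conditions on $y$. This family is closed because $K\ge3$. For a minimum, take the intersection of the two families. For a maximum, take the closure of their union.

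*The family of the output is empty.* Choose $y$ uniformly. A closure step that adds $t$ *errs* if $y$ extends $t$ but none of the $K$ terms used in the step. Since $\Gamma^{2W}\le K^{1/3}$, this has probability at most
$$(1-\Gamma^{-2W})^K\le\exp(-K^{2/3}).$$
There are $K^{O(W)}$ steps in all, and $W\le\log K$. So the probability of any error is less than $K^{-1/3}$.

If no step errs, induction shows that $g(\xi^-(b,y))=1$ whenever $y$ extends a member of $F_g$. Each term is extended with probability at least $K^{-1/3}$, and the output is always 0 by Proposition 5.1. Hence its family is empty.

*Closed families have few minimal terms.* We claim that at most $(2WK\Gamma)^i$ minimal members of a closed family extend a given term $t$ by exactly $i$ cells. This is the usual sunflower argument, and it is clear for $i=0$. For $i\ge1$, take a maximal collection of such members whose additional cells are pairwise disjoint. By minimality and closedness it has fewer than $K$ members, so it has at most $2WK$ additional cells. Every member under consideration assigns one of $\Gamma$ symbols to one of these cells. The claim follows by induction on $i$.

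*Few minimal terms are visible.* Choose $\pi$ uniformly. A term is *visible* if all its cells have the form $(s,\pi_s)$.

Suppose the visible minimal terms of $F_g$ cover more than $W$ cells. Select them one at a time, each contributing a new cell, until their union first has $j>W$ cells. At each step there are at most $(\Gamma+1)^W\le K$ choices for the restriction of the new term to the old cells. There are then at most $(2WK\Gamma)^i$ ways to complete it with $i$ new cells. Summing over the at most $2^j$ sequences of increments, the number of possible unions of size $j$ is at most
$$(4WK^2\Gamma)^j\le K^{3j}.$$
Each is visible with probability at most $m^{-j}=K^{-4j}$. So the probability that this happens for some line is at most $K^W\sum_{j>W}K^{-j}\le\frac12$.

By averaging, one $\pi$ avoids this event for at least half of all $b$. These $b$ form $\Omega_0$.

Put $g^b(z)=1$ exactly when some visible term of $F_g$ assigns $z_s$ to each of its cells $(s,\pi_s)$. Only minimal terms matter, so $g^b$ depends on at most $W$ slots. Properties 1 and 3, and property 2 for maxima, are immediate. For a minimum, two visible minimal terms that agree with $z$ have at most $W$ cells each. Their union is a term belonging to both families. ∎

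Fix this $\pi$. For a line $g$ and an assignment $\zeta$ of symbols to at most $W$ slots, put
$$A_g=\{a\in\Omega: g(\xi^+(a,\pi))=1\},$$
$$B_{g,\zeta}=\{b\in\Omega_0:g^b(z)=0\text{ for all }z\supseteq\zeta\}.$$
There are at most $K^{3W}$ pairs $(g,\zeta)$.

### 5.3. Making and breaking ties

For a pair $(a,b)$, call a node $u$ *tied* if $a_u=b_u$, and *blocked* if $a_u>b_u$. We now restrict $\Omega$ so that ties can be both created and broken without leaving a rectangle $A_g\times B_{g,\zeta}$.

A *frame* is a triple $(D_0,D_1,T)$ of sets of non-root nodes such that:

- $D_0$ is a union of at most $W+1$ paths;
- $D_1$ is disjoint from $D_0$ and has at most $2W+1$ nodes;
- $T\subseteq D_0$ is the path of a leaf with at most $W$ nodes removed.

There are at most $K^{4W+3}$ frames.

**Proposition 5.3.** *There are nonempty sets $\Omega_1\subseteq\Omega$ and $\Omega_2\subseteq\Omega_0$ with the following property. Let $R(g,\zeta)=(A_g\cap\Omega_1)\times(B_{g,\zeta}\cap\Omega_2)$, and let $(a,b)\in R(g,\zeta)$.*

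1. *For every set $D$ of at most $h^2$ non-root nodes and every non-leaf $v$, some pair in $R(g,\zeta)$ agrees with $(a,b)$ on $D$ and ties a child of $v$.*
2. *For every frame in which all of $D_0$ is tied for $(a,b)$, some pair in $R(g,\zeta)$ blocks a node $u\in T$ and agrees with $(a,b)$ on $(D_0\cup D_1)\setminus T$ and on the nodes of $T$ above $u$.*

*Proof.* Start with $\Omega_1=\Omega$ and $\Omega_2=\Omega_0$, and put $\varepsilon=K^{-4h^2}$. All densities are taken in $\Omega$. Apply the following two deletion rules until neither applies.

*Rule 1.* Take a set $A_g\cap\Omega_1$ or $B_{g,\zeta}\cap\Omega_2$, and an assignment to at most $h^2$ nodes. If the members extending that assignment form a nonempty set of density below $\varepsilon$, delete them from $\Omega_1$ or $\Omega_2$ respectively.

*Rule 2.* Take $(g,\zeta)$, a frame, an assignment $\rho$ on $(D_0\cup D_1)\setminus T$, and an assignment $\rho'$ on $D_1$. Call $\theta\in[K]^T$ *attained* if some $(a,b)\in R(g,\zeta)$ satisfies
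$$a\supseteq\rho\cup\theta,\qquad b\supseteq\rho|_{D_0\setminus T}\cup\rho'\cup\theta.$$
If exactly one $\theta$ is attained, delete all extensions of $\rho\cup\theta$ from $\Omega_1$.

Each instance of a rule applies at most once. Rule 1 has at most $2K^{3W}K^{2h^2}\le K^{3h^2}$ instances, so it deletes density at most $K^{-h^2}$.

In Rule 2, fix everything except $\rho$. The sets deleted for the various $\rho$ have total density at most $K^{-|T|}\le K^{-(h-W)}$. Hence Rule 2 deletes density at most
$$K^{3W}\cdot K^{4W+3}\cdot K^{2W+1}\cdot K^{-(h-W)}=K^{4-2W}.$$
Thus $\Omega_1$ and $\Omega_2$ remain nonempty.

For property 1, restrict the two sides of $R(g,\zeta)$ to the members that agree on $D$ with $a$ and with $b$ respectively. By Rule 1, both restricted sets have density at least $\varepsilon$. Such a set has at most $\log(1/\varepsilon)$ coordinates on which it takes $K/2$ or fewer values. Moreover,
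$$2\log(1/\varepsilon)\le32h^2(h+1)\log h<k.$$
So at some child of $v$ both sets take more than $K/2$ values, and they take a common value there.

For property 2, read $\rho$ and $\rho'$ off $(a,b)$. The vector $\theta=a|_T=b|_T$ is attained. By Rule 2, another vector $\theta'$ is attained, say by $(a',b')$. Let $u$ be the highest node where $\theta$ and $\theta'$ differ. Take $(a,b')$ if $\theta_u>\theta'_u$, and $(a',b)$ otherwise. ∎

### 5.4. The adversary

Let $\zeta$ be a partial assignment of symbols to slots. Call a slot *live* if it is $s_0$ or the target of a pointer meant by $\zeta$. Call a node live if it carries a live slot. We say that $\zeta$ is *safe* for $(a,b)$ if:

- **(S1)** no live slot is assigned a symbol meaning $\bot$;
- **(S2)** every pointer of $\zeta$ is legal for $(a_u,b_u)$, where $u$ is its guard;
- **(S3)** on the path of every live node, the first untied node, if there is one, is blocked.

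Restrictions of safe assignments are safe.

**Lemma 5.** *Let $\zeta$ assign at most $W$ slots and be safe for some pair in $R(g,\zeta)$. Then it is safe for a pair in $R(g,\zeta)$ under which every live node has a legal move to a node whose whole path is tied.*

*Proof.* There are at most $W+1$ live nodes and at most $W$ guards of pointers.

Suppose a live leaf $v$ has a wholly tied path. Form a frame as follows.

- $D_0$ is the union of the maximal tied initial segments of the paths of live nodes.
- $D_1$ consists of the first untied nodes on these paths and the guards outside $D_0$.
- $T$ is the path of $v$ without the guards.

Proposition 5.3(2) gives a new pair that blocks a node $u\in T$. The values at guards are unchanged, so (S2) persists. A live path through $u$ now has $u$ as its first untied node. A live path that avoids $u$ meets $T$ only above $u$, so its tied initial segment and its first untied node are unchanged. Hence (S3) persists, and fewer live leaves have wholly tied paths. Repeat until there are none.

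Next, treat in turn each live non-leaf with a wholly tied path. Proposition 5.3(1) ties one of its children. In doing so we protect all live paths, all guards and the children tied earlier. These are at most $(W+1)h+2W+1\le h^2$ nodes, and safety persists.

Now a live node with a wholly tied path can move down to its tied child. Any other live node can move up to the parent of the first untied node on its path, since that node is blocked. ∎

**Theorem 5.1** (Lower bound). *For all large $W$, every monotone circuit for $f_{G_W}$ has more than $K^W$ lines. Hence, for all large $n$, some parity game with at most $n$ positions needs monotone circuits of size $n^{\Omega(\log n/\log\log n)}$.*

*Proof.* We continue with the assumed circuit. Call a line $g$ *reached* if some $\zeta$ on at most $W$ slots is safe for some pair in $R(g,\zeta)$. The output is reached with $\zeta=\emptyset$, because its rectangle is $\Omega_1\times\Omega_2$. Let $g$ be the earliest reached line, with assignment $\zeta$ and pair $(a,b)$.

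*Case 1: $g$ is a constant.* Then $A_g$ or $B_{g,\zeta}$ is empty, a contradiction.

*Case 2: $g$ is a terminal $e$.* Since $a\in A_e$, we have $a_u=\alpha$, $\pi_s=q$ and $\pi_{s'}=q'$. Every slot has at least two values. So Proposition 5.2(3) forces $b_u=\beta$, and forces $\zeta$ to give $s$ the value $s'$ and $s'$ the value $s''$. As $e$ is a terminal, either $s''=\bot$ or the pointer from $s$ to $s'$ is illegal. This contradicts (S1) or (S2).

*Case 3: $g$ is an operation on $g_1$ and $g_2$.* Choose the pair $(a,b)$ as in Lemma 5. Let $J$ be the domain of $\zeta$ together with the slots on which $g_1^b$ or $g_2^b$ depends. Then $|J|\le3W$. Extend $\zeta$ to an assignment $\zeta^+$ on $J$ as follows.

- An unassigned slot that is not live for $\zeta$ receives $\bot$.
- An unassigned live slot receives a pointer along the move provided by Lemma 5, to a slot outside $J$. Such a slot exists because every node has $3W+1$ slots.

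The new pointers are legal. Their targets are unassigned and lie at nodes with wholly tied paths. So $\zeta^+$ is safe for $(a,b)$.

Take any $z\supseteq\zeta^+$. Then $g^b(z)=0$. If $g$ is a maximum, both $g_i^b(z)$ vanish and $a$ lies in some $A_{g_i}$. If $g$ is a minimum, $a$ lies in both $A_{g_i}$ and some $g_i^b(z)$ vanishes. In either case there is an $i$ with $a\in A_{g_i}$ and $g_i^b(z)=0$.

Let $\zeta'$ be the restriction of $\zeta^+$ to the slots on which $g_i^b$ depends. It is safe, and $(a,b)\in R(g_i,\zeta')$. So the earlier line $g_i$ is reached, a contradiction.

This proves the first statement. For the second, take the largest $W$ for which $G_W$ has at most $n$ positions. Since $\log K=\Theta(W\log W)$, we get $K=n^{\Theta(1)}$ and $W=\Theta(\log n/\log\log n)$. ∎

By Proposition 5.1 and monotonicity, $f_{G_W}(0,\dots,0)=0$. Part 2 of the main theorem now follows from Proposition 3.2.

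*Remark 2.* The hard structures have fixed, crisp and normal transitions. Only one atomic proposition varies, and it takes only the degrees 0 and $\frac12$. The lower bound therefore already holds for the three-valued models used in the case study of [1].

## 6. An illustrative example

Consider a thermostat with states *idle* and *heat*, and transition matrix
$$P=\begin{pmatrix}p_{11}&p_{12}\\p_{21}&p_{22}\end{pmatrix}.$$
Let the proposition $c$, "the room is comfortable", have degrees $c_1$ and $c_2$. The possibility that comfort recurs forever is expressed by
$$\Phi=\nu Z_2.\mu Z_1.\big((c\wedge Po(\bigcirc Z_2))\vee Po(\bigcirc Z_1)\big).$$
At each cut, this formula asks for a reachable cycle through a state satisfying $c$. Therefore
$$\|\Phi\|(idle)=(p_{11}\wedge c_1)\vee(p_{12}\wedge p_{22}\wedge c_2)\vee\big(p_{12}\wedge p_{21}\wedge(c_1\vee c_2)\big).$$
This is a fuzzy program with eight operations, valid for all degrees. For $(p_{11},p_{12},p_{21},p_{22})=(0.9,0.8,0.6,0.4)$ and $(c_1,c_2)=(0.3,0.7)$, it returns $0.3\vee0.4\vee0.6=0.6$. The main theorem describes how long such programs must become, in the worst case, as the states and the fixpoint alternations grow in number.

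## 7. Conclusion

The branch-free method that is polynomial for GPoCTL costs $N^{\Theta(\log N/\log\log N)}$ operations for the possibilistic μ-calculus. The same order describes the monotone circuit complexity of parity games. Thus universal trees are not optimal for this task, and no method using only min, max and complement is polynomial.

Three questions remain. We have not determined the constant in the exponent. We have proved that the circuits of Theorem 4.1 exist, without bounding the time needed to generate them. Finally, our lower bound does not cover programs that may also use the product or Łukasiewicz t-norm.
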